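\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\io}{\int_\Omega}
\newcommand{\iq}{\iint_Q}

\begin{document}

\title[Optimal control over all weak solutions]{Optimal control over all weak solutions of a chemotaxis-consumption model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a tracking problem for the system
$$\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_t v-\Delta v=-u^sv+fv1_{\Omega_c},$$
with Neumann conditions in a bounded $C^{2,1}$ domain $\Omega\subset\R^3$. Here $s\ge1$, and the control $f\in L^q$, $q>5/2$, acts on any subdomain $\Omega_c$. The initial data are nonnegative and of any size, with $u^0\in L^s$ ($L^{1+\eps}$ if $s=1$) and $v^0\in W^{2-2/q,q}$. Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho obtained an optimal control after imposing a bound on the controls and an energy inequality on the states. We remove both restrictions, and we derive the first order optimality system that they left open. The key result is that every weak solution satisfies the energy inequality and is strong for positive times. We prove uniqueness of the state when $u^0\in L^p$ with $p>3s/2$. The results on the control problem do not need this extra assumption.
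\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain with boundary $\Gamma$ and outer normal $\nu$, let $T>0$, and set $Q=(0,T)\times\Omega$. This paper deals with cells of density $u$ that move up the gradient of a chemical of concentration $v$ and consume it. The chemical is added or removed at a rate $f$ in a subdomain $\Omega_c\subset\Omega$. The resulting controlled problem is
\begin{equation}\label{P}
\left\{\begin{array}{l}
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\quad \partial_t v-\Delta v=-u^sv+fv1_{\Omega_c}\quad\text{in }Q,\\[4pt]
\partial_\nu u|_\Gamma=\partial_\nu v|_\Gamma=0,\quad u(0)=u^0,\quad v(0)=v^0,
\end{array}\right.
\end{equation}
where $s\ge1$. Controls are defined on $Q_c=(0,T)\times\Omega_c$. We extend them by zero and omit the factor $1_{\Omega_c}$ from now on.

We first recall what is known for $f=0$. For $s=1$, Tao \cite{Tao} obtained bounded classical solutions when $\|v^0\|_{L^\infty}$ is small. Tao and Winkler \cite{TW} constructed large weak solutions in convex three-dimensional domains, which are smooth after some time. The underlying energy comes from the study of chemotaxis-fluid models \cite{DLM,Win}. Weak solutions for all $s\ge1$ and nonconvex domains were constructed in \cite{VGuniform}. Recently Shi, Wang and Yang \cite{SWY1,SWY2} proved that for $s=1$ smooth data of any size give a global classical solution, first in $\R^3$ with a Stokes fluid and then in smooth bounded domains of any dimension. Their theorems concern classical solutions. They do not cover $s>1$, an unbounded coefficient $f$, or the regularity of a given weak solution.

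Control problems for three-dimensional chemotaxis models have usually been treated through a regularity criterion: only states with some extra integrability are admitted, and these are shown to be strong. See \cite{GMR,GMRV} for chemorepulsion, \cite{LV} for consumption coupled with a fluid, and \cite{GVstrong} for \eqref{P}. This approach gives optimality conditions, but in \cite{LV,GVstrong} the admissible set is known to be nonempty only if $\Omega_c=\Omega$.

Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho \cite{GV} worked with weak solutions instead. They constructed a weak solution of \eqref{P} satisfying an energy inequality. Their main theorem gives a minimizer among controls with $\|f\|_{L^q}\le M$ and states satisfying that inequality with a constant determined by $M$. They left open the existence of a minimizer without the bound $M$, either among all weak solutions or among those with the energy inequality. They also left open the limit $M\to\infty$ and the derivation of optimality conditions.

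Our aim is to settle these questions under the hypotheses of \cite{GV}. To do so we need estimates for \emph{every} weak solution, and not only for limits of a particular approximation. We obtain them in two stages.

First we show that every weak solution has finite dissipation. The difficulty is that for $s=1$ the definition gives only $u\nabla v\in L^{20/17}(Q)$, whereas the duality argument that justifies nonlinear test functions needs $L^{4/3}(Q)$. We close this gap with the consumption term and Hedberg's method for potentials \cite{Hed}. The passage from integrability of the flux to renormalization is in the spirit of Porretta \cite{Por}.

Next we integrate the energy against a mixture of backward heat kernels, as in Struwe's monotonicity formula \cite{Str}, and obtain a subcritical Morrey estimate for $\nabla v$. Local entropy inequalities for this type of system appear in \cite{CLW,SWY1,SWY2}. We also share with \cite{SWY1,SWY2} the normalization of the entropy, the control of its flux by the mixed dissipation, and the use of a bounded heat potential coming from the $v$-equation. Those papers argue by rescaling and $\eps$-regularity. We use a single differential inequality, which applies to weak solutions and gives constants that are uniform on bounded sets of controls.

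\subsection{Main results}

As in \cite{GV}, we assume throughout that $\Gamma$ is of class $C^{2,1}$, that $s\ge1$ and $5/2<q<\infty$, and that
\begin{equation}\label{H}
f\in L^q(Q_c),\qquad 0\le u^0\in L^{p_0}(\Omega),\qquad 0\le v^0\in W^{2-2/q,q}(\Omega),
\end{equation}
where $p_0=s$ if $s>1$, and $p_0>1$ is arbitrary if $s=1$. For $a\in[0,T)$ and $1<p<\infty$ we put $Q_a=(a,T)\times\Omega$ and
$$\W_p(a)=\{w\in L^p(a,T;W^{2,p}(\Omega)):\ \partial_tw\in L^p(Q_a),\ \partial_\nu w|_\Gamma=0\},\qquad \W_p=\W_p(0).$$
With $r_s=\min\{2,5s/(3+s)\}$, the solution spaces of \cite{GV} are
\begin{align*}
X_u=\{&u\in L^\infty(0,T;L^s(\Omega))\cap L^{5s/3}(Q):\\
&\quad \nabla u\in L^{r_s}(Q),\ \partial_tu\in L^{r_s}(0,T;W^{1,r_s'}(\Omega)')\},\\
X_v=\{&v\in L^\infty(Q):\ \partial_tv\in L^{5/3}(Q),\\
&\quad \nabla v\in L^\infty(0,T;L^2(\Omega))\cap L^4(Q)\cap L^2(0,T;H^1(\Omega))\}.
\end{align*}

\begin{definition}[\bf Weak solution]\label{def}
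A weak solution of \eqref{P} is a pair of nonnegative functions
$$u\in L^{5s/3}(Q),\qquad v\in\W_{5/3}\cap L^\infty(Q)\cap L^2(0,T;H^2(\Omega))$$
such that $v(0)=v^0$, the $v$-equation holds a.e.\ in $Q$, and
\begin{equation}\label{weak}
-\iq u\,(\partial_t\phi+\Delta\phi+\nabla v\cdot\nabla\phi)=\io u^0\phi(0)
\end{equation}
for all $\phi\in\bigcap_{p<\infty}\W_p$ with $\phi(T)=0$.
\end{definition}

\begin{remark}\label{rem:ex}
In \cite{GV} a weak solution must also belong to $X_u\times X_v$. Theorem \ref{T1} shows that this is automatic, so the two notions agree. By \cite[Theorem 1.3]{GV}, at least one weak solution exists under \eqref{H}. This is the only theorem of \cite{GV} that we use.
\end{remark}

Fix $\alpha>0$ with $\alpha^2\le1/(2s)$. Following \cite{GV}, set $z=\sqrt{v+\alpha^2}$ and
$$E(u,z)=\frac s4\io g(u)+\frac12\io|\nabla z|^2,\qquad
g(u)=\begin{cases}(u+1)\ln(u+1)-u,&s=1,\\ u^s/(s(s-1)),&s>1.\end{cases}$$

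\begin{theorem}[\bf Properties of all weak solutions]\label{T1}
Assume \eqref{H}. There are $\beta=\beta(s)>0$ and a continuous increasing function $\mathcal K$, depending only on $\Omega,T,s,q,\alpha$ and $\|v^0\|_{L^\infty(\Omega)}$, such that every weak solution $(u,v)$ of \eqref{P} has the following properties.
\begin{enumerate}[\rm(i)]
\item $(u,v)\in X_u\times X_v$. For a.e.\ $t_1\in[0,T)$, including $t_1=0$, and all $t_2\in(t_1,T]$,
\begin{multline}\label{EI}
E(u,z)(t_2)+\beta\int_{t_1}^{t_2}\!\!\io\Big(|\nabla(u+1)^{s/2}|^2+|D^2z|^2+\frac{|\nabla z|^4}{z^2}\Big)\\
+\frac14\int_{t_1}^{t_2}\!\!\io u^s|\nabla z|^2\le E(u,z)(t_1)+\mathcal K(\|f\|_{L^q(Q)}).
\end{multline}
\item $u,v\in\W_q(a)$ for every $a\in(0,T)$. If $q<3$ and $u^0\in W^{2-2/q,q}(\Omega)$, this also holds for $a=0$.
\item If $u^0\in L^p(\Omega)$ for some $p>3s/2$, then $(u,v)$ is the only weak solution.
\end{enumerate}
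For fixed initial data, $a$ and $M$, the norms in {\rm(i)} and {\rm(ii)} are bounded uniformly over all weak solutions with $\|f\|_{L^q(Q)}\le M$.
\end{theorem}

We turn to the control problem. Given $u_d\in L^{5s/3}(Q)$, $v_d\in L^2(Q)$ and $\gamma_u,\gamma_v,\gamma_f>0$, the cost is
$$J(u,v,f)=\frac{3\gamma_u}{5s}\|u-u_d\|_{L^{5s/3}(Q)}^{5s/3}+\frac{\gamma_v}2\|v-v_d\|_{L^2(Q)}^2+\frac{\gamma_f}q\|f\|_{L^q(Q_c)}^q.$$
For a nonempty closed convex set $\mathcal F\subset L^q(Q_c)$, not necessarily bounded, let
$$S_{ad}(\mathcal F)=\{(u,v,f):\ f\in\mathcal F,\ (u,v)\text{ is a weak solution of \eqref{P} with control }f\}.$$
Three admissible sets are considered in \cite{GV}. The first is $S^w_{ad}=S_{ad}(L^q(Q_c))$. The second, $S^E_{ad}$, consists of the elements of $S^w_{ad}$ that satisfy \eqref{EI}. The third, $S^M_{ad}$, consists of those with $\|f\|_{L^q}\le M$ that satisfy \eqref{EI} with $\mathcal K(M)$ as last term. In \cite{GV} the constants are specified by an existence statement, with $\alpha,\beta$ small and $\mathcal K$ large; we take them from Theorem \ref{T1}. The main result \cite[Theorem 1.5]{GV} is that $J$ attains its minimum on $S^M_{ad}$.

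\begin{theorem}[\bf Existence of optimal control]\label{T2}
Assume \eqref{H}. For every nonempty closed convex $\mathcal F\subset L^q(Q_c)$, the functional $J$ attains its minimum on $S_{ad}(\mathcal F)$. In particular it attains its minimum $J^w$ on $S^w_{ad}$.
\end{theorem}

The next result gives a positive answer to both questions in \cite[Remark 1.8]{GV}.

\begin{theorem}[\bf Equivalence of the three problems]\label{T3}
Assume \eqref{H}. Then $S^E_{ad}=S^w_{ad}$. If $M^q\ge qJ^w/\gamma_f$, then $J$ has the same minimum and the same minimizers on $S^M_{ad}$ as on $S^w_{ad}$. If $M_n\to\infty$, every weak limit in $L^{5s/3}(Q)\times L^2(Q)\times L^q(Q_c)$ of minimizers on $S^{M_n}_{ad}$ belongs to $S^w_{ad}$ and is a minimizer there.
\end{theorem}

A \emph{local optimal solution} is an element of $S_{ad}(\mathcal F)$ that minimizes $J$ among the elements of $S_{ad}(\mathcal F)$ close to it in $L^{5s/3}(Q)\times L^2(Q)\times L^q(Q_c)$. Put $m_s=\min\{2,5s/(5s-3)\}$, and read $u^{s-1}$ as $1$ when $s=1$.

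\begin{theorem}[\bf Optimality system]\label{T4}
Assume \eqref{H} and let $(\bar u,\bar v,\bar f)\in S_{ad}(\mathcal F)$ be a local optimal solution. There is a unique pair $(\xi,\eta)$ that belongs to $\W_{m_s}(a)^2$ for all $a\in(0,T)$, vanishes at $t=T$, and solves a.e.\ in $Q$
\begin{equation}\label{adj}
\left\{\begin{array}{l}
-\partial_t\xi-\Delta\xi-\nabla\bar v\cdot\nabla\xi+s\bar u^{s-1}\bar v\eta=\gamma_u|\bar u-u_d|^{5s/3-1}\operatorname{sgn}(\bar u-u_d),\\[4pt]
-\partial_t\eta-\Delta\eta+\nabla\cdot(\bar u\nabla\xi)+(\bar u^s-\bar f)\eta=\gamma_v(\bar v-v_d).
\end{array}\right.
\end{equation}
For every $f\in\mathcal F$ that coincides with $\bar f$ on $(0,a)\times\Omega_c$ for some $a>0$,
\begin{equation}\label{VI}
\iint_{Q_c}\big(\gamma_f|\bar f|^{q-2}\bar f+\bar v\eta\big)(f-\bar f)\ge0.
\end{equation}
In particular, for the problem on $S^w_{ad}$,
\begin{equation}\label{opt}
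\gamma_f|\bar f|^{q-2}\bar f+\bar v\eta=0\quad\text{a.e.\ in }Q_c.
\end{equation}
\end{theorem}

\begin{remark}
The space $L^{3s/2}$ is critical for $u^0$ under the scaling $u\mapsto\rho^{2/s}u(\rho^2t,\rho x)$, $v\mapsto v(\rho^2t,\rho x)$. Thus \eqref{H} allows supercritical data, and for these we make no claim of uniqueness. Theorem \ref{T4} does not need it, because we perturb the control only after a positive time, when the optimal state is already strong.
\end{remark}

Section \ref{S2} collects the tools. Theorem \ref{T1} is proved in Section \ref{S3}, and Theorems \ref{T2}, \ref{T3} and \ref{T4} in Section \ref{S4}.

\section{Preliminary results}\label{S2}

Let $G(t,x,y)$ be the kernel of the Neumann heat semigroup $e^{t\Delta}$. It is symmetric in $x,y$ and has integral one in each of them. The first two lemmas are classical.

\begin{lemma}[\cite{EI,GS}]\label{L:heat}
There are $c,C>0$ such that, for $t>0$ and $x,y\in\Omega$,
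\begin{gather*}
G(t,x,y)\ge c\min\{t,1\}^{-3/2}e^{-C|x-y|^2/t},\\
G(t,x,y)+\sqrt t\,|\nabla_xG(t,x,y)|\le C\min\{t,1\}^{-3/2}e^{-c|x-y|^2/t}.
\end{gather*}
\end{lemma}

\begin{lemma}[\cite{DHP,LSU}]\label{L:max}
Let $1<p<\infty$ and $h\in L^p(Q_a)$. Let $w^0=0$, or let $p<3$ and $w^0\in W^{2-2/p,p}(\Omega)$. Then $\partial_tw-\Delta w=h$, $w(a)=w^0$ has a unique solution in $\W_p(a)$. It is given by Duhamel's formula and depends continuously on $(h,w^0)$.

The embedding $\W_p(a)\subset L^k(Q_a)$ is compact if $1/k>1/p-2/5$, and so is $\W_p(a)\subset C(\overline{Q_a})$ if $p>5/2$. The map $\nabla:\W_p(a)\to L^k(Q_a)$ is compact if $1/k>1/p-1/5$, and bounded if $1/k=1/p-1/5>0$.
\end{lemma}

On $\R\times\R^3$ we use the distance $d((t,x),(t',x'))=\max\{|t-t'|^{1/2},|x-x'|\}$, whose balls $\mathcal B_r$ have measure $Cr^5$. For functions on $Q$, extended by zero, define the symmetric operator
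$$Ih(X)=\iq d(X,Y)^{-4}h(Y)\,dY.$$

\begin{lemma}\label{L:I}
The operator $I$ is bounded from $L^1(Q)$ to $L^k(Q)$ for $k<5/4$, from $L^p(Q)$ to $L^{5p/(5-p)}(Q)$ for $1<p<5$, and from $L^p(Q)$ to $L^\infty(Q)$ for $p>5$. If $\mu\ge0$ and $\iint_{\mathcal B_r}\mu\le Nr^3$ for all balls, then
\begin{equation}\label{hed}
\|I\mu\|_{L^4(Q)}\le CN^{1/2}\|\mu\|_{L^2(Q)}^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The first assertions are the inequalities of Young and Hardy--Littlewood--Sobolev. For \eqref{hed} we argue as in \cite{Hed}. Let $\mathcal M$ be the maximal operator for $d$. Summing over dyadic annuli inside and outside $\mathcal B_r(X)$ gives $I\mu(X)\le Cr\mathcal M\mu(X)+CN/r$. Optimizing in $r$ gives $I\mu\le C(N\mathcal M\mu)^{1/2}$, and $\mathcal M$ is bounded on $L^2$.
\end{proof}

The last lemma contains weighted forms of known computations; compare \cite[Lemma 3.3]{Win} and \cite[Lemma 2.5]{SWY2}. We write $\mathrm{II}$ for the second fundamental form of $\Gamma$, and $W^{2,p}_\nu=\{w\in W^{2,p}(\Omega):\partial_\nu w|_\Gamma=0\}$.

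\begin{lemma}\label{L:H2}
If $0\le w\in W^{2,2}_\nu$, then
\begin{equation}\label{quartic}
\int_{\{w>0\}}\frac{|\nabla w|^4}{w^2}\le16\io|D^2w|^2.
\end{equation}
Suppose also that $\inf w>0$, and put $A(w)=D^2w-w^{-1}\nabla w\otimes\nabla w$. If $0<K\in W^{2,4}_\nu$ and $|\nabla K|\le\kappa K$, then, with an absolute constant $c_0$,
\begin{equation}\label{coerc}
\io K\Big(|D^2w|^2+\frac{|\nabla w|^4}{w^2}\Big)\le c_0\io K\big(|A(w)|^2+\kappa^2|\nabla w|^2\big),
\end{equation}
\begin{multline}\label{bochner}
\io\Big(\Delta w+\frac{|\nabla w|^2}w\Big)\nabla\cdot(K\nabla w)\\
=\io K|A(w)|^2-\frac12\io|\nabla w|^2\Delta K+\int_\Gamma K\,\mathrm{II}(\nabla w,\nabla w).
\end{multline}
\end{lemma}

\begin{proof}
If $\inf w>0$, the field $Y=|\nabla w|^2\nabla w/w$ is in $W^{1,1}(\Omega)$ and is tangent to $\Gamma$. With $A=A(w)$,
\begin{align*}
\nabla\cdot Y&=\frac{2D^2w(\nabla w,\nabla w)+|\nabla w|^2\Delta w}w-\frac{|\nabla w|^4}{w^2}\\
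&=\frac{2A(\nabla w,\nabla w)+|\nabla w|^2\operatorname{tr}A}w+2\frac{|\nabla w|^4}{w^2}.
\end{align*}
Integrating the first line gives \eqref{quartic}; in general we apply this to $w+\eps$ and let $\eps\to0$. The second line and $\io\nabla\cdot(KY)=0$ give
$$2\io K\frac{|\nabla w|^4}{w^2}\le\io K\frac{|\nabla w|^2}w\big(4|A|+\kappa|\nabla w|\big),$$
which implies \eqref{coerc}.

The identity \cite[Theorem 3.1.1.1]{Gri}, polarized and applied to the tangent $H^1$ fields $\nabla w$ and $K\nabla w$, reads
$$\io\Delta w\,\nabla\cdot(K\nabla w)=\io K|D^2w|^2+\io D^2w(\nabla w,\nabla K)+\int_\Gamma K\,\mathrm{II}(\nabla w,\nabla w).$$
The middle term equals $-\frac12\io|\nabla w|^2\Delta K$. Integrating by parts in the remaining term on the left of \eqref{bochner} completes the square $|A|^2$.
\end{proof}

\section{Weak solutions of the controlled problem}\label{S3}

In this section $(u,v)$ is any weak solution and $\|f\|_{L^q(Q)}\le M$. Except in Subsection \ref{S:finite}, constants depend only on $M$, the initial data and the fixed parameters. We note that \eqref{H} implies $v^0\in W^{1,k}(\Omega)$ for some $k>3$.

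\subsection{First estimates for \texorpdfstring{$v$}{v}}

By \eqref{quartic}, and since $\nabla v=0$ a.e.\ on $\{v=0\}$,
\begin{equation}\label{Theta}
|\nabla v|=\sqrt v\,\Theta\quad\text{for some }\Theta\in L^4(Q).
\end{equation}
Hence $\omega=v+v^2/2$ belongs to $\W_{5/3}$, and
\begin{equation}\label{omega}
\partial_t\omega-\Delta\omega+|\nabla v|^2+(1+v)u^sv=(1+v)fv.
\end{equation}

\begin{lemma}\label{L:v}
There is $C$, independent of $u^0$ and depending on $v^0$ only through $\|v^0\|_{L^\infty}$, such that $\|v\|_{L^\infty(Q)}+\|\nabla v\|_{L^2(Q)}\le C$ and, for all $t_0>0$ and $x_0\in\Omega$,
\begin{equation}\label{pot}
\int_0^{\min\{t_0,T\}}\!\!\io G(t_0-t,x,x_0)\big(|\nabla v|^2+u^sv\big)\,dx\,dt\le C.
\end{equation}
Moreover, $\iint_{\mathcal B_r\cap Q}uv\le Cr^3$ for every ball $\mathcal B_r$.
\end{lemma}

\begin{proof}
We have $\|e^{t\Delta}\|_{L^q\to L^\infty}\le Ct^{-3/(2q)}$ for $t\le T$, and $t^{-3/(2q)}\in L^{q'}(0,T)$ because $q>5/2$. The number $N=\sup_te^{-\Lambda t}\|v(t)\|_{L^\infty}$ is finite. Duhamel's formula and $u^sv\ge0$ give
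$$N\le\|v^0\|_{L^\infty}+CM\big\|e^{-\Lambda t}t^{-3/(2q)}\big\|_{L^{q'}(0,T)}N.$$
Taking $\Lambda$ large bounds $v$.

Duhamel's formula for \eqref{omega}, with $\omega\ge0$, now gives \eqref{pot} for a.e.\ $(t_0,x_0)\in Q$. Fatou's lemma extends it to all of $(0,T]\times\Omega$, and the semigroup property extends it to $t_0>T$. Integration in $x_0$ bounds $\nabla v$ in $L^2(Q)$.

Finally, let $\mathcal B_r$ have center $(t,x)$ and meet $Q$. If $r\le1$, apply \eqref{pot} with $t_0=t+2r^2$ and $x_0\in\Omega$, $|x_0-x|<r$. The kernel is at least $cr^{-3}$ on $\mathcal B_r\cap Q$, and $uv\le u^sv+v$, so the last claim follows. If $r>1$ we use $\iq uv\le C$.
\end{proof}

\subsection{Every weak solution has finite dissipation}\label{S:finite}

In this subsection we prove only that certain integrals are finite, so constants may depend on $(u,v)$. Testing \eqref{weak} with solutions of the backward heat equation with bounded sources gives
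\begin{equation}\label{duh}
u(t,x)=e^{t\Delta}u^0(x)+\int_0^t\!\!\io\nabla_yG(t-\sigma,x,y)\cdot(u\nabla v)(\sigma,y)\,dy\,d\sigma
\end{equation}
a.e.\ in $Q$. Put $h=1+e^{t\Delta}u^0$ and $F=u|\nabla v|$. By Lemma \ref{L:heat}, there is $C_0=C_0(\Omega,T)$ such that
\begin{equation}\label{uI}
u\le h+C_0IF.
\end{equation}

\begin{lemma}\label{L:flux}
$u\nabla v\in L^{4/3}(Q)$.
\end{lemma}

\begin{proof}
{\bf Step 1 ($huv$ is integrable).} Let $h_\eps(t)=h(t+\eps)$. These functions are bounded in $L^{q'}(Q)$, and $\iq|\nabla h_\eps|^2/h_\eps\le\io(1+u^0)\ln(1+u^0)$. Multiply \eqref{omega} by $h_\eps$ and use $\partial_th_\eps=\Delta h_\eps$. This gives
\begin{align*}
\iq h_\eps\big(|\nabla v|^2+u^sv\big)&\le\io\omega(0)h_\eps(0)-2\iq\nabla\omega\cdot\nabla h_\eps+C\iq|f|h_\eps\\
&\le C+\frac12\iq h_\eps|\nabla v|^2.
\end{align*}
By Fatou's lemma and $uv\le u^sv+v$, we get $huv\in L^1(Q)$.

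\smallskip
{\bf Step 2 (Improving a decomposition).} Call a pair $(N,\eps)$, with $N\ge1$, \emph{attainable} if there is a measurable $S\subset Q$ with
$$\|F\|_{L^{4/3}(S)}\le N,\qquad\|F\|_{L^1(Q\setminus S)}\le\eps.$$
We claim that then $(C_1N^{2/3},C_1\eps^{7/10})$ is attainable, with $C_1\ge1$ independent of $N$ and $\eps$. Define
$$S'=\{u\le2h+2C_0I(F1_S)\},\qquad\mu_k=uv1_{S'\cap\{u\le k\}},\qquad X_k=\iq u\mu_k<\infty.$$
Then $\|\mu_k\|_{L^2}^2\le CX_k$. By Lemma \ref{L:v}, \eqref{hed} applies to $\mu_k$ with a fixed constant. Step 1 and the symmetry of $I$ yield
$$X_k\le2\iq huv+2C_0\iint_SF\,I\mu_k\le C+CNX_k^{1/4}.$$
Hence $X_k\le CN^{4/3}$. Letting $k\to\infty$ and using \eqref{Theta},
$$\|F\|_{L^{4/3}(S')}\le\|u\sqrt v\|_{L^2(S')}\|\Theta\|_{L^4(Q)}\le CN^{2/3}.$$
On $Q\setminus S'$, \eqref{uI} gives $u\le2C_0I(F1_{Q\setminus S})$. Since $70/57<5/4$, Lemma \ref{L:I} shows that $\|u\|_{L^{70/57}(Q\setminus S')}\le C\eps$. Also $u\in L^{5/3}(Q)$ and $\frac34=\frac7{10}\cdot\frac{57}{70}+\frac3{10}\cdot\frac35$. By interpolation,
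$$\|F\|_{L^1(Q\setminus S')}\le\|u\|_{L^{4/3}(Q\setminus S')}\|\nabla v\|_{L^4(Q)}\le C\eps^{7/10}.$$
This proves the claim.

\smallskip
{\bf Step 3 (Iteration).} Since $F\in L^{20/17}(Q)$, the set $S=\{F\le\Lambda\}$ shows that $(C\Lambda,C\Lambda^{-3/17})$ is attainable for every $\Lambda\ge1$. After $n$ applications of Step 2,
$$\Big(C\Lambda^{(2/3)^n},\ C\Lambda^{-\frac3{17}(7/10)^n}\Big)$$
is attainable, with $C$ independent of $n$ and $\Lambda$. Choose $\ln\Lambda=(3/2)^n$. The first entry is then constant, and the second is $C\exp(-\frac3{17}(21/20)^n)$, which tends to zero. So $F$ is the $L^1$ limit of a sequence bounded in $L^{4/3}(Q)$.
\end{proof}

We now approximate $u$, keeping $v$ fixed. Let $b_n=\nabla v\,1_{\{|\nabla v|\le n\}}$. Let $u_n$ be the variational solution, in $L^2(0,T;H^1(\Omega))$, of the linear problem
$$\partial_tu_n=\nabla\cdot(\nabla u_n-u_nb_n),\qquad(\nabla u_n-u_nb_n)\cdot\nu|_\Gamma=0,\qquad u_n(0)=\min\{u^0,n\}.$$
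The drift and the datum are bounded, so $u_n$ is nonnegative and bounded. If $H'$ is Lipschitz and piecewise $C^1$, and $\zeta\in C^1([t_1,t_2]\times\overline\Omega)$, the usual chain rule gives
\begin{equation}\label{chain}
\Big[\io H(u_n)\zeta\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\!\!\io\Big(H(u_n)\partial_t\zeta-(\nabla u_n-u_nb_n)\cdot\nabla\big(H'(u_n)\zeta\big)\Big).
\end{equation}
By approximation with uniformly bounded smooth functions, this also holds for $\zeta=v$.

\begin{lemma}\label{L:approx}
$u_n\to u$ in $L^1(Q)$.
\end{lemma}

\begin{proof}
Let $\phi\in\bigcap_p\W_p$ solve $-\partial_t\phi-\Delta\phi-b_n\cdot\nabla\phi=\operatorname{sgn}(u-u_n)$ with $\phi(T)=0$. By the maximum principle, $|\phi|\le T$. Inequality \eqref{quartic} for $\phi+T$ and Lemma \ref{L:max} give
$$\|\nabla\phi\|_{L^4(Q)}^2\le C\|D^2\phi\|_{L^2(Q)}\le C+C\|\nabla v\|_{L^4(Q)}\|\nabla\phi\|_{L^4(Q)}.$$
So $\|\nabla\phi\|_{L^4(Q)}\le C$, independently of $n$. Testing the equations of $u$ and $u_n$ with $\phi$, we get
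$$\iq|u-u_n|=\io(u^0-n)_+\phi(0)+\iint_{\{|\nabla v|>n\}}u\nabla v\cdot\nabla\phi.$$
The right side tends to zero by Lemma \ref{L:flux}.
\end{proof}

We pass to a subsequence such that $u_n\to u$ a.e.\ in $Q$, and $u_n(t)\to u(t)$ in $L^1(\Omega)$ for a.e.\ $t$.

\begin{lemma}\label{L:finite}
We have $v\in\W_2$, $(1+u)^{s/2}\in L^2(0,T;H^1(\Omega))$ and $(1+u)^{s/2}\nabla v\in L^2(Q)$.
\end{lemma}

\begin{proof}
Let $k\ge1$. The constants below do not depend on $k$ or $n$. Use \eqref{chain} with $\zeta=1$, $H(0)=H'(0)=0$ and $H''(r)=(1+r)^{s-2}1_{\{r<2k\}}$. By \eqref{H} and Young's inequality,
\begin{equation}\label{Y}
\iint_{\{u_n<2k\}}(1+u_n)^{s-2}|\nabla u_n|^2\le C+Y_{n,k},
\end{equation}
where $Y_{n,k}=\iint_{\{u_n<2k\}}(1+u_n)^s|\nabla v|^2$.

Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define $\theta_k$ by $\theta_k(0)=1$ and $\theta_k'(r)=s(1+r)^{s-1}\chi(r/k)$. This function is constant for $r\ge2k$ and satisfies $\theta_k(r)\le(1+r)^s$. For $r<2k$,
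$$(1+r)^s\le2^s\theta_k(r),\qquad|\theta_k''(r)|\le C(1+r)^{s-2}.$$
In particular $Y_{n,k}\le2^s\iq\theta_k(u_n)v\Theta^2$.

Multiply the $v$-equation by $\theta_k(u_n)$ and apply \eqref{chain} with $H=\theta_k$ and $\zeta=v$:
\begin{align*}
\iq u^sv\,\theta_k(u_n)\le{}&\io\theta_k(u_n(0))v^0-\iq(\nabla u_n-u_nb_n)\cdot\nabla\big(\theta_k'(u_n)v\big)\\
&-\iq\nabla\theta_k(u_n)\cdot\nabla v+\iq fv\,\theta_k(u_n).
\end{align*}
By \eqref{Y}, the terms with gradients are at most $C+CY_{n,k}$. Thus
$$\iq u^sv\,\theta_k(u_n)\le C+C\iq\theta_k(u_n)v\,(\Theta^2+|f|).$$
As $\theta_k$ is bounded, we may let $n\to\infty$ by dominated convergence. Since $\theta_k(u)\le C(1+u^s)$, we obtain
$$\iq v\,\theta_k(u)^2\le C+C\iq v\,\theta_k(u)\,(1+\Theta^2+|f|).$$
The left side is finite and $1+\Theta^2+|f|\in L^2(Q)$. So the left side is bounded independently of $k$, and $(1+u)^{2s}v\in L^1(Q)$.

It follows that $u^sv\in L^2(Q)$, whence $v\in\W_2$. It also follows that $(1+u)^s|\nabla v|^2=(1+u)^sv\Theta^2$ is integrable. Finally, $\limsup_nY_{n,k}\le C$. Letting $n\to\infty$ and then $k\to\infty$ in \eqref{Y} gives $\nabla(1+u)^{s/2}\in L^2(Q)$.
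\end{proof}

Consequently $z\in\W_2\subset C([0,T];H^1(\Omega))$. Moreover,
\begin{equation}\label{fluxr}
|\nabla u|+u|\nabla v|\le C(1+u)^{1-s/2}\big(|\nabla(1+u)^{s/2}|+(1+u)^{s/2}|\nabla v|\big),
\end{equation}
and the right side is in $L^{r_s}(Q)$ by H\"older's inequality. Hence the $u$-equation holds in $L^{r_s}(0,T;W^{1,r_s'}(\Omega)')$. We use the representative of $u$ that is continuous with values in $W^{1,r_s'}(\Omega)'$. It satisfies $u(0)=u^0$ and conserves mass.

Let $\mathcal T$ consist of $0$ and of the times $t$ at which $u(t)\in L^{5s/3}(\Omega)$ and $u_n(t)\to u(t)$ in $L^1(\Omega)$. This set has full measure in $[0,T]$.

\subsection{Energy inequality}

In the next two lemmas $t_1<t_2$ belong to $\mathcal T$, and $K\in C^1([t_1,t_2];W^{2,4}_\nu)$ is positive.

\begin{lemma}\label{L:ren}
Let $H\in C^1([0,\infty))$ be piecewise $C^2$ on $(0,\infty)$, with $0\le rH''(r)\le C(1+r)^{s-1}$. Then
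\begin{multline}\label{ren}
\Big[\io H(u)K\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\!\!\io KH''(u)|\nabla u|^2\le\int_{t_1}^{t_2}\!\!\io H(u)(\partial_tK+\Delta K)\\
+\int_{t_1}^{t_2}\!\!\io\Big(KuH''(u)\nabla u\cdot\nabla v+uH'(u)\nabla v\cdot\nabla K\Big).
\end{multline}
\end{lemma}

\begin{proof}
For affine $H$, equality holds by the $u$-equation.

Suppose next that $H''$ is bounded and vanishes on $[k,\infty)$. After subtracting an affine function, $H$ vanishes there too. By \eqref{chain}, \eqref{ren} holds with equality for $(u_n,b_n)$ in place of $(u,\nabla v)$. Let $\Psi'=\sqrt{H''}$ and $P'(r)=rH''(r)$. By \eqref{Y}, $\Psi(u_n)\rightharpoonup\Psi(u)$ and $P(u_n)\rightharpoonup P(u)$ in $L^2(0,T;H^1(\Omega))$. Also $b_n\to\nabla v$ in $L^2(Q)$, while $H(u_n)$ and $u_nH'(u_n)$ converge boundedly a.e. So the dissipation $\iint K|\nabla\Psi(u_n)|^2$ is lower semicontinuous and all the other terms converge.

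For general $H$, apply this to the function $H_k$ with $H_k''=H''1_{(1/k,k)}$, $H_k(0)=H(0)$ and $H_k'(0)=H'(0)$. The dissipation converges monotonically. We have $|H_k(r)|+r|H_k'(r)|\le C(1+r)^s$, with an additional factor $\ln(2+r)$ if $s=1$. The other terms therefore converge by dominated convergence, using Lemma \ref{L:finite}, $u^s\in L^{5/3}(Q)$, $\nabla v\in L^4(Q)$ and \eqref{H}.
\end{proof}

For $\lambda>0$ define
$$\begin{array}{lll}
\hat u=1+u,&\quad g_\lambda(u)=\hat u\ln(\hat u/\lambda)&\quad\text{if }s=1,\\[3pt]
\hat u=u,&\quad g_\lambda(u)=u^s/(s-1)&\quad\text{if }s>1,
\end{array}$$
and set
$$e_\lambda=g_\lambda(u)+2|\nabla z|^2,\qquad\mathcal D(t)=\io K\Big(\frac1s|\nabla\hat u^{s/2}|^2+\hat u^s|\nabla z|^2\Big).$$

\begin{lemma}[\bf Weighted energy inequality]\label{L:WE}
Suppose that $|\nabla K|\le\kappa(t)K$, where $\kappa\ge1$ is continuous. Let $\lambda(t)$ be positive, nondecreasing and absolutely continuous. For $0<\delta\le2/c_0$,
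\begin{equation}\label{WE}
\Big[\io e_\lambda K\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\mathcal D+\delta\int_{t_1}^{t_2}\!\!\io K\Big(|D^2z|^2+\frac{|\nabla z|^4}{z^2}\Big)\le\int_{t_1}^{t_2}\mathcal R,
\end{equation}
where
\begin{align*}
\mathcal R(t)={}&\io e_\lambda(\partial_tK+\Delta K)+\io ug_\lambda'(u)\nabla v\cdot\nabla K\\
&+\big((2c_0+1)\delta\kappa^2+C_\delta\big)\io K|\nabla z|^2+C_\delta\io Kf^2.
\end{align*}
The constant $C_\delta$ depends only on $\delta$, $\Omega$ and the bound for $v$ in Lemma \ref{L:v}.
\end{lemma}

\begin{proof}
The function $z\in\W_2$ solves $\partial_tz=\Delta z+|\nabla z|^2/z+(f-u^s)v/(2z)$. Multiplying by $-4\nabla\cdot(K\nabla z)$ and using \eqref{bochner}, we get for a.e.\ $t$
\begin{align*}
\frac d{dt}\io2|\nabla z|^2K+4\io K|A(z)|^2={}&\io2|\nabla z|^2(\partial_tK+\Delta K)-4\int_\Gamma K\,\mathrm{II}(\nabla z,\nabla z)\\
&+2\io\frac vz(u^s-f)\nabla\cdot(K\nabla z).
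\end{align*}
By the trace inequality in $W^{1,1}(\Omega)$, the boundary term and the term with $f$ are together at most
\begin{multline*}
C\io K(|\nabla z|+|f|)(|D^2z|+\kappa|\nabla z|)\\
\le\delta\io K\big(|D^2z|^2+\kappa^2|\nabla z|^2\big)+C_\delta\io K\big(|\nabla z|^2+f^2\big).
\end{multline*}
By \eqref{coerc} and $2c_0\delta\le4$,
$$4\io K|A(z)|^2\ge2\delta\io K\Big(|D^2z|^2+\frac{|\nabla z|^4}{z^2}\Big)-2c_0\delta\kappa^2\io K|\nabla z|^2.$$
For a.e.\ $t$ we have $u^s\in W^{1,3/2}(\Omega)$, so we can integrate by parts in the consumption term. Since $v/z=z-\alpha^2/z$ and $z\ge\alpha$,
$$2\io\frac vzu^s\nabla\cdot(K\nabla z)\le-\io K\nabla u^s\cdot\nabla v+2\alpha\io K|\nabla u^s||\nabla z|-2\io Ku^s|\nabla z|^2.$$

Now add \eqref{ren} with $H=g_1$. Its dissipation is $\frac4sK|\nabla\hat u^{s/2}|^2$, which is thus integrable. If $s>1$, its cross term is $K\nabla u^s\cdot\nabla v$ and cancels the first term above. If $s=1$, the cancellation leaves
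$$-K\frac{\nabla u\cdot\nabla v}{1+u}\le K|\nabla\hat u^{1/2}|^2+CK|\nabla z|^2.$$
In both cases $u^s\ge\hat u^s-1$, and $4\alpha^2\le2/s$ gives
$$2\alpha|\nabla u^s||\nabla z|=4\alpha\hat u^{s/2}|\nabla\hat u^{s/2}||\nabla z|\le\hat u^s|\nabla z|^2+\frac2s|\nabla\hat u^{s/2}|^2.$$
This proves \eqref{WE} for $\lambda=1$, and so for all $\lambda$ if $s>1$. If $s=1$, then $g_\lambda=g_1-\hat u\ln\lambda$, and we subtract the inequality
$$\frac d{dt}\Big(\ln\lambda\io\hat uK\Big)\ge\ln\lambda\io\big(\hat u(\partial_tK+\Delta K)+u\nabla v\cdot\nabla K\big),$$
which follows from the $u$-equation and $\lambda'\ge0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}(i)]
Take $K=\kappa=\lambda=1$ and $\delta=2/c_0$ in \eqref{WE}. By mass conservation, $\io e_1-4E(u,z)$ is constant in time. By Lemma \ref{L:v}, $\int_0^T|\mathcal R|\le C$ with $C$ independent of $u^0$. Furthermore,
$$|\nabla(1+u)^{s/2}|^2\le C(s)\big(|\nabla\hat u^{s/2}|^2+1_{\{u<1\}}|\nabla u|^2\big).$$
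Inequality \eqref{ren} with $H(r)=\frac12(1-r)_+^2$ and $K=1$ gives $\iint_{\{u<1\}}|\nabla u|^2\le|\Omega|+\|\nabla v\|_{L^2(Q)}^2$. This proves \eqref{EI} for $t_1,t_2\in\mathcal T$, with a last term that is nondecreasing in $M$. We take for $\mathcal K$ a continuous increasing majorant of that term.

In particular, $\{u(t):t\in\mathcal T\}$ is uniformly integrable. So for any $t_2$ we have $u(t)\rightharpoonup u(t_2)$ in $L^1(\Omega)$ as $t\to t_2$ within $\mathcal T$. Since $g$ is convex and $z\in C([0,T];H^1(\Omega))$, \eqref{EI} extends to all $t_2$.

With $t_1=0$, \eqref{EI} and mass conservation bound $(1+u)^{s/2}$ in $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$, and hence in $L^{10/3}(Q)$. Together with \eqref{fluxr}, the bound $\alpha\le z\le C$ and the two equations, this gives the uniform bound in $X_u\times X_v$.
\end{proof}

\subsection{A subcritical estimate for \texorpdfstring{$\nabla v$}{the gradient of v}}

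In the next lemma the scale invariant exponent would be $\gamma=1$.

\begin{lemma}\label{L:morrey}
There is $\gamma\in(0,1)$ such that, for each $a\in(0,T)$,
\begin{equation}\label{morrey}
\big\|e^{\tau\Delta}|\nabla v(t)|^2\big\|_{L^\infty(\Omega)}\le C_a\tau^{-\gamma}\qquad\text{for }t\in[a,T],\ \tau\in(0,1].
\end{equation}
If $u^0\in L^p(\Omega)$ with $p>3s/2$, one can take $a=0$.
\end{lemma}

\begin{proof}
Fix any $\gamma$ with $\max\{3/4,\,5/q-1\}<\gamma<1$. Fix $x_0\in\Omega$ and $t_0\in(0,T+1]$; the constants $C$ will not depend on them. For $0\le t<\min\{t_0,T\}$ write $\tau=t_0-t$ and $\varrho=\sqrt\tau+|x-x_0|$.

\smallskip
{\bf Step 1 (The weight).} Define
$$K(t,x)=\frac1\pi\int_0^\infty G(\tau+\sigma,x,x_0)\,\frac{\sqrt\tau}{\sqrt\sigma\,(\tau+\sigma)}\,d\sigma.$$
This function is $C^1$ in $t$ with values in $W^{2,4}_\nu$. We claim that
\begin{equation}\label{K}
\io K=1,\qquad\partial_tK+\Delta K\le\frac K{2\tau},\qquad\frac{c\sqrt\tau}{\varrho^4}\le K\le\frac{C\sqrt\tau}{\varrho^4},\qquad|\nabla K|\le\frac{CK}\varrho.
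\end{equation}
The first property holds because $K$ is an average of heat kernels. For the second, $G(\tau+\sigma,\cdot,x_0)$ solves the backward heat equation, and
$$\partial_t\ln\frac{\sqrt\tau}{\tau+\sigma}=\frac1{\tau+\sigma}-\frac1{2\tau}\le\frac1{2\tau}.$$
The lower bound for $K$ follows from Lemma \ref{L:heat} by integrating over $\varrho^2<\sigma<2\varrho^2$. The same lemma gives, for $j=0,1$,
$$\frac{|\nabla^jG(\tau+\sigma,x,x_0)|}{\tau+\sigma}\le C(\varrho^2+\sigma)^{-(5+j)/2}+C(1+\sigma)^{-1}.$$
Since $\varrho$ is bounded, we get $|\nabla^jK|\le C\sqrt\tau\varrho^{-4-j}$. This proves \eqref{K}.

In particular we can take $\kappa=C\tau^{-1/2}$ in Lemma \ref{L:WE}. We also have $G(\tau,x,x_0)\le CK$, and $\|K(t)\|_{L^{k'}}\le C\tau^{-3/(2k)}$ for $k\ge1$. Set
$$\ell(t)=\io G(\tau,x,x_0)|\nabla v|^2\,dx,\qquad m(t)=1+\ell(t)+\tau^{\gamma-3/q}\|f(t)\|_{L^q(\Omega)}^2.$$
The condition $\gamma>5/q-1$ means that $\tau^{\gamma-3/q}$ is in $L^{q/(q-2)}$ near $\tau=0$. So \eqref{pot} and H\"older's inequality give
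\begin{equation}\label{m}
\int_0^{\min\{t_0,T\}}m(t)\,dt\le C.
\end{equation}

\smallskip
{\bf Step 2 (The flux term).} In Steps 2 and 3 we fix a time $t$ at which all the integrals are finite, and a number $\lambda$ such that
\begin{equation}\label{hyp}
\lambda\ge\tau^{-\gamma},\qquad\io e_\lambda K\le\lambda.
\end{equation}
Since $r\ln(r/\lambda)\ge\max\{r-\lambda,-\lambda/2\}$, we have for every $s\ge1$
\begin{equation}\label{mass}
e_\lambda+\frac\lambda2\ge0,\qquad\io K\big(\hat u^s+|\nabla z|^2\big)\le C\lambda.
\end{equation}
We claim that, for each $\eps>0$,
\begin{equation}\label{fluxest}
\io|ug_\lambda'(u)||\nabla v||\nabla K|\le\eps\Big(\frac\lambda\tau+\mathcal D\Big)+C_\eps\ell\lambda.
\end{equation}
Put
$$\rho=\hat u^s/\lambda,\qquad w=\sqrt{\rho K},\qquad L=1+|\ln\rho|,\qquad Z=1+\tau\mathcal D/\lambda,$$
with $L=1$ where $\rho=0$. By \eqref{K}, \eqref{mass} and $|\nabla v|\le C|\nabla z|$,
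$$\io w^2\le C,\qquad\tau\io w^2|\nabla v|^2\le CZ,\qquad\tau\|w\|_{H^1}^2\le CZ.$$
The inequality $\|w\|_{L^3}^2\le C\|w\|_{L^2}\|w\|_{H^1}$ then gives $\tau^{3/4}\io w^3\le CZ$.

Where $\rho\le1$ we have $w^2L^4\le CK$. Where $\rho>1$ we have $L^4\le C\sqrt\rho=CwK^{-1/2}\le Cw\varrho^2\tau^{-1/4}$. Therefore
$$\io w^2L^4\frac\tau{\varrho^2}\le C+C\tau^{3/4}\io w^3\le CZ.$$
Note that $|ug_\lambda'(u)|\le C\lambda\rho L$. For measurable $S\subset\Omega$, H\"older's inequality now gives
\begin{align*}
\Pi(S)&:=\frac\tau\lambda\int_S|ug_\lambda'(u)||\nabla v||\nabla K|\le C\int_Sw^2L\,\sqrt\tau|\nabla v|\,\frac{\sqrt\tau}\varrho\\
&\le CZ^{1/4}\Big(\tau\int_Sw^2|\nabla v|^2\Big)^{1/2}\Big(\int_Sw^2\frac\tau{\varrho^2}\Big)^{1/4}.
\end{align*}
For $N\ge1$ we cover $\Omega$ by
$$S_1=\{|x-x_0|\ge N\sqrt\tau\},\qquad S_2=\{\sqrt\tau|\nabla v|\le1/N\},\qquad S_3=\Omega\setminus(S_1\cup S_2).$$
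Then $\Pi(S_1)\le CN^{-1/2}Z^{3/4}$ and $\Pi(S_2)\le CN^{-1}Z^{1/4}$. The lower bound for $G$ gives $\tau^{-3/2}|S_3|\le C_N\tau\ell$, so
$$\int_{S_3}w^2\le\Big(\io w^3\Big)^{2/3}|S_3|^{1/3}\le C_NZ^{2/3}(\tau\ell)^{1/3}.$$
Altogether,
$$\Pi(\Omega)\le CN^{-1/2}Z+C_NZ^{11/12}(\tau\ell)^{1/12}.$$
Choosing $N$ large and using Young's inequality, we get $\Pi(\Omega)\le\eps Z+C_\eps\tau\ell$. This is \eqref{fluxest}.

\smallskip
{\bf Step 3 (The other terms).} Since $\io(\partial_tK+\Delta K)=0$, \eqref{K}, \eqref{hyp} and \eqref{mass} give
$$\io e_\lambda(\partial_tK+\Delta K)=\io\Big(e_\lambda+\frac\lambda2\Big)(\partial_tK+\Delta K)\le\frac{3\lambda}{4\tau}.$$
Fix $\eps=(\gamma-3/4)/2$. By \eqref{mass}, we can fix $\delta$ so small that the third term of $\mathcal R$ is at most $(\eps/\tau+C)\lambda$. Finally,
$$\io Kf^2\le C\tau^{-3/q}\|f(t)\|_{L^q}^2\le Cm(t)\lambda,$$
because $\lambda\ge\tau^{-\gamma}$. Combining these bounds with \eqref{fluxest}, we find $C_2$, independent of $t$ and $\lambda$, such that \eqref{hyp} implies
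\begin{equation}\label{R}
\mathcal R-\mathcal D\le\Big(\frac\gamma\tau+C_2m(t)\Big)\lambda.
\end{equation}

\smallskip
{\bf Step 4 (Comparison).} Let
$$B=T+1+t_0^\gamma\io e_1(0)K(0),\qquad\lambda(t)=B\tau^{-\gamma}\exp\Big(C_2\int_0^tm\Big).$$
Then $\lambda\ge\max\{1,\tau^{-\gamma}\}$, and $\lambda'$ equals the right side of \eqref{R}. With this $\lambda$ define
$$\Phi(t)=\io e_{\lambda(0)}(0)K(0)+\int_0^t(\mathcal R-\mathcal D).$$
This function is locally absolutely continuous. We have $\Phi(0)<\lambda(0)$, because $e_\lambda\le e_1$ for $\lambda\ge1$. By \eqref{WE}, $\io e_\lambda K\le\Phi$ for a.e.\ $t$. As long as $\Phi<\lambda$, \eqref{hyp} therefore holds a.e., and \eqref{R} gives $\Phi'\le\lambda'$. So $\Phi$ never reaches $\lambda$. By \eqref{mass} and \eqref{m},
$$\io G(\tau,x,x_0)|\nabla v(t,x)|^2\,dx\le C\lambda(t)\le CB\tau^{-\gamma}$$
for a.e.\ $t$. Since $v\in C([0,T];H^1(\Omega))$, this holds for all $t\in[0,T]$ with $t<t_0$.

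For $t_0\ge a$ we have $B\le C_a$, which proves \eqref{morrey}. If $u^0\in L^p(\Omega)$ with $p>3s/2$, then $e_1(0)\in L^k(\Omega)$ for some $k>3/2$, and $B\le C+Ct_0^{\gamma-3/(2k)}$. This is bounded for all $t_0$ if we choose $\gamma\ge3/(2k)$ at the start.
\end{proof}

\subsection{Strong regularity and uniqueness}

\begin{proof}[\bf Proof of Theorem \ref{T1}(ii)]
{\bf Step 1 (A form bound).} Estimate \eqref{morrey} places $|\nabla v(t)|^2$ in the Kato class, which is known to imply a form bound \cite{AS}. We include the short argument. Let $\eps>0$, and let $t\in[a,T]$ be such that $v(t)\in H^2(\Omega)$. Let $\psi\in W^{2,3}_\nu$ solve $\Lambda\psi-\Delta\psi=|\nabla v(t)|^2$. By \eqref{morrey},
$$0\le\psi\le C_a\int_0^\infty e^{-\Lambda\tau}(1+\tau^{-\gamma})\,d\tau\le\eps$$
for $\Lambda$ large, independently of $t$. Test with $w^2/(\psi+\eps)$, where $w\in H^1(\Omega)\cap L^\infty(\Omega)$. Since $\nabla\psi\cdot\nabla\big(w^2/(\psi+\eps)\big)\le|\nabla w|^2$, we get
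\begin{equation}\label{form}
\io|\nabla v(t)|^2w^2\le2\eps\io\big(|\nabla w|^2+\Lambda w^2\big).
\end{equation}

\smallskip
{\bf Step 2 (Integrability of $u$).} Let $p>1$, and let $t_1\in\mathcal T\cap[a,T)$ be such that $u(t_1)\in L^p(\Omega)$. In \eqref{ren} take $K=1$ and $H(r)=(1+r)^p/(p(p-1))$ for $r\le k$, continued by its tangent line for $r>k$. With $w=(1+\min\{u,k\})^{p/2}$, Young's inequality gives
$$\Big[\io H(u)\Big]_{t_1}^{t_2}+\frac2{p^2}\int_{t_1}^{t_2}\!\!\io|\nabla w|^2\le\frac12\int_{t_1}^{t_2}\!\!\io w^2|\nabla v|^2.$$
We use \eqref{form}, the bound $w^2\le p(p-1)H(u)$ and Gronwall's lemma, and let $k\to\infty$. This bounds $(1+u)^{p/2}$ in $L^\infty(t_1,T;L^2(\Omega))\cap L^2(t_1,T;H^1(\Omega))$. In particular,
\begin{equation}\label{gain}
\|1+u\|_{L^{5p/3}(Q_{t_1})}\le C_{a,p}\|1+u(t_1)\|_{L^p(\Omega)}.
\end{equation}
We start from $p=5s/3$ and iterate, choosing $t_1$ each time by Chebyshev's inequality in a short interval. We obtain uniform bounds for $u$ in $L^p(Q_a)$ for all $p<\infty$ and $a>0$. The case $p=2$ also bounds $\nabla u$ in $L^2(Q_a)$.

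\smallskip
{\bf Step 3 (Bootstrap).} Each of the following bounds is uniform and holds for every $a>0$. Lemma \ref{L:max} is applied after multiplying by a cutoff in time.

First $(f-u^s)v\in L^q(Q_a)$, so $v\in\W_q(a)$ and $\nabla v\in L^{2q}(Q_a)$. As $2q>5$, we have $F\in L^1(Q)\cap L^k(Q_{a/2})$ for some $k>5$. Then \eqref{uI} and Lemma \ref{L:I} give $u\in L^\infty(Q_a)$. Since $\partial_\nu v=0$, the function $u$ solves the Neumann problem for
$$\partial_tu-\Delta u=-\nabla u\cdot\nabla v-u\Delta v.$$
Suppose that $\nabla u\in L^r(Q_a)$ with $2\le r\le2q$. The right side is then in $L^p(Q_a)$, where $1/p=1/r+1/(2q)$, and so $u\in\W_p(a)$. Hence $\nabla u\in L^k(Q_a)$ whenever $1/k>1/r-(1/5-1/(2q))$. Starting from $r=2$, we reach $r=2q$ in finitely many steps. Then $p=q$, as required.

If $q<3$ and $u^0\in W^{2-2/q,q}(\Omega)\subset L^\infty(\Omega)$, all three steps apply with $a=t_1=0$ and without a cutoff.
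\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}(iii)]
Let $(u_1,v_1)$ and $(u_2,v_2)$ be weak solutions. Lemma \ref{L:morrey} and \eqref{gain} hold with $a=t_1=0$, so $u_i\in L^{5p/3}(Q)$. Choose $q_1\in(5/2,3)$ with $q_1\le\min\{q,5p/(3s)\}$. Then $f-u_i^s\in L^{q_1}(Q)$, $v_i\in\W_{q_1}$ and $\nabla v_i\in L^5(Q)$.

The differences $U=u_1-u_2\in L^{5s/2}(Q)$ and $V=v_1-v_2\in\W_{5/2}$ have zero initial values and solve
\begin{equation}\label{lin}
\partial_tU-\Delta U=-\nabla\cdot(Ub+c_1\nabla V),\qquad\partial_tV-\Delta V=c_2V+c_3U.
\end{equation}
The first equation holds in the sense of \eqref{duh}. Here $b=\nabla v_1$, $c_1=u_2$, $c_2=f-u_2^s$ and $|c_3|\le C(u_1+u_2)^{s-1}$. Thus
\begin{equation}\label{coef}
b\in L^5,\qquad c_1\in L^{5s/2},\qquad c_2\in L^{q_1},\qquad c_3\in L^{5s/(2s-2)},
\end{equation}
where the last space is $L^\infty$ if $s=1$.

Suppose that $U$ and $V$ vanish up to time $t_1\ge0$. Write $\|\cdot\|_k$ for the norm of $L^k((t_1,t_1+\sigma)\times\Omega)$, and let $1/k=2/5-1/q_1$. Lemmas \ref{L:max} and \ref{L:I} give, with $C$ independent of $t_1$ and $\sigma$,
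\begin{align*}
\|V\|_k+\|\nabla V\|_5&\le C\|c_2\|_{q_1}\|V\|_k+C\|c_3\|_{5s/(2s-2)}\|U\|_{5s/2},\\
\|U\|_{5s/2}&\le C\|b\|_5\|U\|_{5s/2}+C\|c_1\|_{5s/2}\|\nabla V\|_5.
\end{align*}
The norms of $b$, $c_1$ and $c_2$ tend to zero with $\sigma$, uniformly in $t_1$. So $U=V=0$ on $(t_1,t_1+\sigma)$ for a fixed $\sigma>0$. Finitely many such steps cover $(0,T)$.
\end{proof}

\section{Existence and characterization of optimal controls}\label{S4}

\subsection{Proof of Theorem \ref{T2}}

We first show that the set of all weak solutions is sequentially compact when the controls are bounded.

\begin{lemma}\label{L:comp}
Let $(u_n,v_n,f_n)\in S^w_{ad}$, with $f_n$ bounded in $L^q(Q_c)$. Then a subsequence converges weakly in $L^{5s/3}(Q)\times L^2(Q)\times L^q(Q_c)$ to an element of $S^w_{ad}$.
\end{lemma}

\begin{proof}
By Theorem \ref{T1}, $(u_n,v_n)$ is bounded in $X_u\times X_v$. By the Aubin--Lions lemma \cite{Sim}, along a subsequence $u_n\to u$ and $v_n\to v$ a.e. Hence $u_n\to u$ in $L^k(Q)$ for $k<5s/3$, and $v_n\to v$ in $L^k(Q)$ for $k<\infty$. We may also assume the weak convergence of $u_n$ in $L^{5s/3}(Q)$, of $v_n$ in $\W_{5/3}\cap L^2(0,T;H^2(\Omega))$, of $\nabla v_n$ in $L^4(Q)$, and of $f_n$ to some $f$ in $L^q(Q_c)$.

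Then $u_n\nabla v_n$, $u_n^sv_n$ and $f_nv_n$ converge weakly in $L^1(Q)$ to $u\nabla v$, $u^sv$ and $fv$. The test functions in \eqref{weak} have bounded gradients. So both equations and the initial conditions pass to the limit, and $(u,v)$ satisfies Definition \ref{def}.
\end{proof}

By Remark \ref{rem:ex}, $S_{ad}(\mathcal F)$ is nonempty. Along a minimizing sequence the controls are bounded, because $\|f\|_{L^q}^q\le qJ(u,v,f)/\gamma_f$. Lemma \ref{L:comp} gives a weak limit in $S^w_{ad}$. Its control is in $\mathcal F$, since $\mathcal F$ is weakly closed. As $J$ is weakly lower semicontinuous, this limit is a minimizer. \qed

\subsection{Proof of Theorem \ref{T3}}

Theorem \ref{T1}(i) and the monotonicity of $\mathcal K$ give
$$S^E_{ad}=S^w_{ad},\qquad S^M_{ad}=\{(u,v,f)\in S^w_{ad}:\ \|f\|_{L^q}\le M\}.$$
Minimizers on $S^w_{ad}$ exist, and each satisfies $\|f\|_{L^q}^q\le qJ^w/\gamma_f$. If $M^q\ge qJ^w/\gamma_f$, they all belong to $S^M_{ad}$. So the two problems have the same minimum and the same minimizers. This common set of minimizers is weakly sequentially closed, by Lemma \ref{L:comp} and the lower semicontinuity of $J$. The last assertion follows. \qed

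\subsection{Proof of Theorem \ref{T4}}

Fix $a\in(0,T)$. By Theorem \ref{T1}(ii), $\bar u,\bar v\in\W_q(a)$. These functions are thus continuous on $\overline{Q_a}$, with gradients in $L^{2q}(Q_a)$. Let
$$Y=\{w\in\W_q(a):w(a)=0\},\qquad Y_T=\{w\in\W_{m_s}(a):w(T)=0\}.$$

\smallskip
\noindent{\bf Step 1 (The linearized problem).} Define $\mathcal L=(\mathcal L_1,\mathcal L_2):Y^2\to L^q(Q_a)^2$ by
\begin{align*}
\mathcal L_1(U,V)&=\partial_tU-\Delta U+\nabla\cdot(U\nabla\bar v+\bar u\nabla V),\\
\mathcal L_2(U,V)&=\partial_tV-\Delta V+(\bar u^s-\bar f)V+s\bar u^{s-1}\bar vU.
\end{align*}
Its principal part $(\partial_tU-\Delta U+\bar u\Delta V,\ \partial_tV-\Delta V)$ is triangular, and is an isomorphism by Lemma \ref{L:max}. The other terms are compact, because $Y\subset C(\overline{Q_a})$ and $\nabla:Y\to L^{2q}(Q_a)$ are compact. An element of the kernel solves a system of the form \eqref{lin}--\eqref{coef}, so it vanishes. By the Fredholm alternative, $\mathcal L$ is an isomorphism.

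\smallskip
\noindent{\bf Step 2 (The adjoint problem).} Let $\mathcal L^*:Y_T^2\to L^{m_s}(Q_a)^2$ be given by the left side of \eqref{adj}. Its principal part $(-\partial_t\xi-\Delta\xi,\ -\partial_t\eta-\Delta\eta+\bar u\Delta\xi)$ is again an isomorphism. The first order coefficients are in $L^{2q}$ with $2q>5$, and those of order zero are in $L^q$ with $q>5/2$. By Lemma \ref{L:max}, these terms are compact. Integration by parts gives
\begin{equation}\label{dual}
\iint_{Q_a}\mathcal L(U,V)\cdot(\xi,\eta)=\iint_{Q_a}(U,V)\cdot\mathcal L^*(\xi,\eta)
\end{equation}
for $U,V\in Y$ and $\xi,\eta\in Y_T\cap\W_q(a)$. This extends by density to $\xi,\eta\in Y_T$, since $Y_T\subset L^{5/3}(Q_a)\subset L^{q'}(Q_a)$ and $Y\subset L^\infty(Q_a)$.

As $\mathcal L$ is onto, \eqref{dual} shows that $\mathcal L^*$ is injective. Hence it is an isomorphism. The right side of \eqref{adj} is in $L^{m_s}(Q)^2$, so \eqref{adj} has a unique solution in $Y_T^2$. By uniqueness, the solutions for different values of $a$ agree on their common domain. They define $(\xi,\eta)$ on $Q$.

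\smallskip
\noindent{\bf Step 3 (Admissible variations).} Let $f\in\mathcal F$ coincide with $\bar f$ for $t<a$, and put $f_\theta=\bar f+\theta(f-\bar f)$. For $(U,V)\in Y^2$ write $u=\bar u+U$ and $v=\bar v+V$, and define
$$\mathcal N(U,V,\theta)=\big(\partial_tu-\Delta u+\nabla\cdot(u\nabla v),\ \partial_tv-\Delta v+|u|^{s-1}uv-f_\theta v\big).$$
By the embeddings in Step 1, $\mathcal N:Y^2\times\R\to L^q(Q_a)^2$ is of class $C^1$. It vanishes at the origin, where its derivative in $(U,V)$ is $\mathcal L$. The implicit function theorem gives a $C^1$ curve $(U_\theta,V_\theta)$ through the origin with $\mathcal N(U_\theta,V_\theta,\theta)=0$. Its derivative $(\dot U,\dot V)$ at $\theta=0$ solves
$$\mathcal L(\dot U,\dot V)=\big(0,(f-\bar f)\bar v\big).$$

We check that $u_\theta=\bar u+U_\theta$ and $v_\theta=\bar v+V_\theta$ are nonnegative. Let $w$ be the negative part of either function. Then $w(a)=0$, and testing the corresponding equation gives
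$$\frac12\frac d{dt}\|w\|_{L^2}^2+\|\nabla w\|_{L^2}^2=\io cw^2\le\|\nabla w\|_{L^2}^2+C\big(1+\|c\|_{L^{5/2}(\Omega)}^{5/2}\big)\|w\|_{L^2}^2.$$
Here $c=-\frac12\Delta v_\theta$ or $c=f_\theta-|u_\theta|^{s-1}u_\theta$, and we used $\|w\|_{L^{10/3}}\le C\|w\|_{L^2}^{2/5}\|w\|_{H^1}^{3/5}$. In both cases $c\in L^{5/2}(Q_a)$, so Gronwall's lemma gives $w=0$.

Extended by zero to $t<a$, the functions $U_\theta$ and $V_\theta$ belong to $\W_q$. Hence $(u_\theta,v_\theta)$ is a weak solution on all of $Q$ with control $f_\theta$. For small $\theta\ge0$ we thus have $(u_\theta,v_\theta,f_\theta)\in S_{ad}(\mathcal F)$, and these triples tend to $(\bar u,\bar v,\bar f)$ as $\theta\to0$.

\smallskip
\noindent{\bf Step 4 (Conclusion).} Local optimality, \eqref{adj} and \eqref{dual} give
\begin{align*}
0\le\frac d{d\theta}J(u_\theta,v_\theta,f_\theta)\Big|_{\theta=0}
&=\iint_{Q_a}(\dot U,\dot V)\cdot\mathcal L^*(\xi,\eta)+\gamma_f\iint_{Q_c}|\bar f|^{q-2}\bar f(f-\bar f)\\
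&=\iint_{Q_c}\big(\bar v\eta+\gamma_f|\bar f|^{q-2}\bar f\big)(f-\bar f).
\end{align*}
This is \eqref{VI}. If $\mathcal F=L^q(Q_c)$, then $f-\bar f$ is an arbitrary element of $L^q((a,T)\times\Omega_c)$. Since $a>0$ is also arbitrary, \eqref{opt} follows. \qed

\end{document}
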